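# On the power of exact log-ratio tests under compound multinomial counts with unequal totals

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression on isometric log-ratio (ilr) coordinates of counts can fail when the counts are sparse and their totals vary with the covariate. Subsampling to a common total (rarefying) gives valid tests but discards data. We determine the power that can be guaranteed by tests valid under every mixing distribution, when the totals are independent of the latent errors but arbitrarily related to the covariate. For local alternatives satisfying two moment conditions, this power is asymptotically an explicit function of the design and of the Fisher information in one sample at each total. It is attained, uniformly in the number of classes and in the totals, by an exact rank test with scores tuned to the model. Conversely, for every design and every positive nondecreasing information sequence, there is an ilr regression model with sufficiently many classes and nearly that information in which no valid test exceeds the formula. If the covariate is randomly assigned, the rank test is asymptotically most powerful in every model satisfying the conditions. In some models, rarefying to any common total loses all power. The same construction turns ilr vectors into coordinates that are exactly independent and normal under the null hypothesis, at any sparsity.

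## 1 Introduction

Microbiome studies record the numbers of reads assigned to different taxa. The total count of a sample is set by the sequencing process, so interest lies in the underlying composition. The ilr transformation (Egozcue et al., 2003) maps compositions to Euclidean coordinates, in which the effect of an exposure can be described by a linear model.

Kartiosuo et al. (2024) asked when ilr coordinates computed from overdispersed counts may be treated as normal. They proved asymptotic normality as the total grows and the mixing distribution concentrates. Their simulations showed the approximation failing under strong overdispersion, and they recommended removing or aggregating sparse taxa. They also studied variable totals. Both the mean and the covariance of their refined approximation depend on the total, so groups with identical compositional distributions can differ in their observed coordinates.

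The usual remedy is rarefying, criticised as wasteful by McMurdie and Holmes (2014). Weiss et al. (2017) and Schloss (2024) gave empirical support for subsampling. Hong et al. (2022) showed that rarefying makes permutation tests valid under multinomial sampling and quantified its cost in comparisons of mean proportions. Brill et al. (2022) used subsampling to obtain valid differential abundance tests. These works assess particular procedures. To our knowledge, the power available to *all* valid tests, when the totals are confounded with the covariate, has not been determined.

We give a sharp worst-case answer, with no restriction on the number of classes. The main results are these:

- We derive a formula for the local power that valid tests can guarantee, attain it by an exact test, and prove a matching finite-sample converse (Section 2).
- We identify designs in which this test is optimal, or within a factor of two in information, in every regular model. We also show that a common total can lose all power (Section 2).
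- For Dirichlet-multinomial counts, we show that the covariance matrix of Kartiosuo et al. is an explicit multiple of the exact inverse Fisher information, without any unimodality condition (Section 3).
- We obtain ilr-based coordinates that are exactly normal under the null hypothesis, and finite-sample confidence regions for the regression coefficient (Section 4).

Several ingredients are borrowed. Exactness follows the argument for sequential ranks and online conformal prediction (Vovk et al., 2005). Ranks within risk sets were used for truncated data by Efron and Petrosian (1992). Random normal scores are due to Bell and Doksum (1965), and ranks based on optimal assignment were developed by Hallin et al. (2021) and Deb and Sen (2023).

Our formula has the form of the information of the log-rank test (Mantel, 1966), with reads in the role of time. The usual converse for censored data does not apply, because reads are exchangeable and the law of a later read cannot be altered on its own. We overcome this by building the secret-sharing scheme of Shamir (1979) into the mixing distribution.

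## 2 Valid tests under compound multinomial distributions

Let $V$ be a $J\times(J-1)$ contrast matrix, whose columns are orthonormal and sum to zero, and write $\operatorname{ilr}(\pi)=V^T\ln\pi$. A *design* consists of real covariate values $x_1,\dots,x_n$ and totals $K_1\ge\dots\ge K_n\ge1$. The samples are independent and satisfy

$$
\operatorname{ilr}(\Pi_i)=\operatorname{ilr}(\Pi_i^0)+x_i\beta,\qquad \Pi_i^0\sim G,\qquad X_i\mid\Pi_i\sim\operatorname{Multinomial}(K_i,\Pi_i), \tag{1}
$$

where $G$ is any distribution on the open simplex. Random designs independent of the $\Pi_i^0$ are covered by conditioning.

A possibly randomised test is *valid* if its rejection probability at $\beta=0$ is at most $\alpha$ for every $G$. Here $\alpha\in(0,1)$ is fixed and $z_\alpha=\Phi^{-1}(1-\alpha)$. Power is evaluated at a *model*, meaning a triple $(J,G,\beta)$ with $\beta\ne0$. All proofs are in the Appendix.

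### 2.1 Nested tests

Put the reads of each sample in a random order, once. Let $X_l^{(k)}$ be the counts of the first $k$ reads of sample $l$. Choose functions $M_k$ from count vectors of total $k$ to $\mathbb R^d$, such as a set of ilr coordinates.

For each $i$, draw new independent $\mathcal N(0,\mathrm{Id}_d)$ vectors $\xi_{i1},\dots,\xi_{ii}$. Choose $\sigma$ uniformly among the permutations maximising

$$
\sum_{l=1}^i M_{K_i}\big(X_l^{(K_i)}\big)^T\xi_{i\sigma(l)},
$$

and put $Z_i=\xi_{i\sigma(i)}$. Thus each sample is compared, at its own total, with the deeper samples. For $d=1$, $Z_i$ is a random normal score of its rank among them.

**Theorem 1.** *If $\beta=0$, then $Z_1,\dots,Z_n$ are independent $\mathcal N(0,\mathrm{Id}_d)$ vectors, for every design, every $J$ and every $G$.*

Let $\bar x_i$ be the mean of $x_1,\dots,x_i$, and define

$$
Q_i=\sum_{l\le i}(x_l-\bar x_i)^2,\qquad u_1=0,\qquad u_i=\sqrt{\tfrac{i-1}{i}}\,(x_i-\bar x_{i-1}).
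$$

Then $u_i^2=Q_i-Q_{i-1}$. Given real functions $a_k$, the *nested test* rejects for large values of

$$
T=\sum_{i=1}^n u_i\,a_{K_i}(Z_i).
$$

By Theorem 1, the null law of $T$ is known. With randomisation at the critical value, the test has size exactly $\alpha$ under every $G$.

### 2.2 The guaranteed power

Let $P_k^t$ be the law of one count vector with total $k$ and covariate value $t$. Define

$$
r_k^t=\frac{dP_k^t}{dP_k^0},\qquad s_k=\partial_t r_k^t\big|_{t=0},\qquad I_k=\mathrm E s_k^2,
$$

with expectations taken under $P_k^0$. Writing $\theta=V\beta$, differentiation gives

$$
s_k(y)=\theta^T\{y-k\,\mathrm E(\Pi^0\mid X=y)\}. \tag{2}
$$

Subsampling does not depend on $t$, so $\mathrm E\{s_{k'}(X^{(k')})\mid X^{(k)}\}=s_k(X^{(k)})$ for $k'\ge k$. In particular, $I_k$ is nondecreasing.

Put $I_0=0$ and $n_k=\#\{i:K_i\ge k\}$. The central quantity is

$$
\mathcal I=\sum_{k=1}^{K_1}(I_k-I_{k-1})\,Q_{n_k}=\sum_{i=1}^n u_i^2I_{K_i}. \tag{3}
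$$

It weights the information added by the $k$th read by the covariate sum of squares among the samples that have such a read. For comparison, if $G$ were known up to an ilr intercept, the information would be

$$
\mathcal I^+=\min_c\sum_i(x_i-c)^2I_{K_i}
=\mathcal I+\min_c\sum_{k=1}^{K_1}(I_k-I_{k-1})\,n_k(\bar x_{n_k}-c)^2. \tag{4}
$$

Call a model *$\kappa$-regular* if, at each total $k$ in the design,

$$
\mathrm E s_k^4\le\kappa I_k^2,\qquad\text{and}\qquad
\mathrm E(r_k^t-1-ts_k)^2\le\kappa t^4I_k^2\quad\text{whenever }t^2I_k\le1.
$$

We consider sequences in which the design, $J$, $G$ and $\beta$ may all vary, subject to

$$
\delta:=I_{K_1}\max_i x_i^2\to0,\qquad \sum_i x_i^2I_{K_i}=O(1). \tag{5}
$$

These are local alternatives: the total information is bounded, and no single sample carries an appreciable amount.

The scores $s_k$ depend on the model, so we also allow working scores $\psi_k$ satisfying

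$$
\mathrm E\psi_k=0,\qquad \mathrm E\psi_k^2=\mathrm E\psi_ks_k=:e_k,\qquad \mathrm E\psi_k^4\le\kappa e_k^2. \tag{6}
$$

Any statistic with kurtosis at most $\kappa$ can be centred and scaled in this way. Then $e_k/I_k$ is its squared correlation with $s_k$.

**Theorem 2.** *Consider a sequence of designs and $\kappa$-regular models satisfying (5), with $\kappa$ fixed.*

*(a) Let $\psi_k$ satisfy (6) and have distribution function $F_k$ under $P_k^0$. Suppose that $\sum_i u_i^2e_{K_i}\to\lambda^2$, where $\lambda>0$. The nested test with $M_k=\psi_k$ and $a_k=F_k^{-1}\circ\Phi$ has power tending to $\Phi(\lambda-z_\alpha)$. For $\psi_k=s_k$, we have $\lambda^2=\lim\mathcal I$.*

*(b) Every sequence of valid tests has power at most $\Phi(\sqrt{\mathcal I^+}-z_\alpha)+o(1)$.*

Under confounding, $\mathcal I^+$ can be much larger than $\mathcal I$. The next theorem shows that no part of the difference can be recovered in general, even by a test designed with full knowledge of the alternative.

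**Theorem 3.** *Fix any design, numbers $0<\bar I_1\le\dots\le\bar I_{K_1}$, and $\varepsilon\in(0,1/2]$. Let $\bar{\mathcal I}$ be (3) computed from these numbers. There is a $12$-regular model with finitely many classes such that*

$$
(1-\varepsilon)\bar I_k\le I_k\le\bar I_k\qquad(k\le K_1), \tag{7}
$$

*and in which every valid test has power at most $\Phi(\sqrt{\bar{\mathcal I}}-z_\alpha)$.*

Together, these theorems give the main result.

**Corollary 1.** *Let a sequence of designs and positive nondecreasing sequences $(\bar I_k)$ satisfy (5), with $\bar{\mathcal I}\to\lambda^2$ and $\lambda>0$. Fix $\kappa\ge12$. Let $\mathcal M_n$ contain all $\kappa$-regular models, with any number of classes, that satisfy (7) with $\varepsilon=1/n$. Then*

$$
\inf_{\mathcal M_n}\ \sup_{\text{valid tests}}\ \text{power}\ \longrightarrow\ \Phi(\lambda-z_\alpha).
$$

*The nested tests with $\psi_k=s_k$ attain this limit uniformly over $\mathcal M_n$.*

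### 2.3 Particular designs

In two common situations, the worst-case statement becomes a statement about every regular model.

**Corollary 2.** *(a) If the covariate values are assigned to the samples by a uniform random permutation, then $\mathrm E(\mathcal I^+-\mathcal I)\le\delta$.*

*(b) Suppose that $x_i\in\{0,1\}$ and that, for every $k$, group $0$ has at least as many samples with total at least $k$ as group $1$. Then $\mathcal I^+\le2\mathcal I$.*

In the setting of Theorem 2, the nested test with $\psi_k=s_k$ is therefore asymptotically most powerful under random assignment, outside a set of assignments of vanishing probability. In case (b), it retains at least half of the available information, however different the totals of the two groups are.

A test *rarefies to $m$* if it uses the counts only through $X_i^{(m)}$, $i\le n_m$. The information in this reduced design is $I_mQ_{n_m}$, which by (3) never exceeds $\mathcal I$. The loss can be complete.

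**Corollary 3.** *Let the totals be distinct, $x_i=(-1)^i$ and $\lambda>0$. There is a sequence of $12$-regular models in which a nested test has limiting power $\Phi(\lambda-z_\alpha)$, while every valid test that rarefies to a common total has power at most $\alpha+o(1)$. The common total may depend on the design and the model.*

## 3 The Dirichlet-multinomial case

Let $G$ be Dirichlet with mean vector $\bar\pi$ and concentration $A>0$. The approximate ilr covariance matrix of Kartiosuo et al. (2024) at total $k$ is

$$
\Sigma_k=\frac{A+k}{k(A+1)}\,V^T\operatorname{diag}(\bar\pi)^{-1}V.
$$

**Proposition 1.** *For every $k$ and every $\beta\ne0$,*

$$
s_k(y)=\frac{A}{A+k}\,\theta^T(y-k\bar\pi),\qquad
I_k=\Big(\frac{A}{A+1}\Big)^2\beta^T\Sigma_k^{-1}\beta.
$$

*The model is $\kappa$-regular for every design, with $\kappa$ depending only on $A$ and $\bar\pi$.*

For fixed Dirichlet parameters and under (5), an exact test thus attains the information

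$$
\mathcal I=\Big(\frac{A}{A+1}\Big)^2\sum_i u_i^2\,\beta^T\Sigma_{K_i}^{-1}\beta.
$$

This remains true when every $A\bar\pi_j$ is below one and most counts are zero. The samples are ranked by the linear contrast $\theta^Ty$, which requires no zero replacement.

### 3.1 Lognormal totals

Suppose that the totals are drawn independently of a bounded, nonconstant covariate, and put $w_k=k/(A+k)$. In large samples, the best common total retains the fraction $\max_m\mathrm P(K\ge m)w_m/\mathrm Ew_K$ of $\mathcal I$.

This fraction is close to one when most totals greatly exceed $A$. At the other extreme, take $A\to\infty$ and lognormal totals with log-variance $\sigma^2$, ignoring rounding. The fraction becomes

$$
\max_z e^{\sigma z-\sigma^2/2}\{1-\Phi(z)\}.
$$

It is about $0.58$ for $\sigma^2=0.1$ and $0.31$ for $\sigma^2=1$, the two values considered by Kartiosuo et al.

## 4 Ilr coordinates and their exact normality

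### 4.1 Normal coordinates

We now take $d=J-1$ and $M_k(y)=V^T\ln\max(y,1/2)$, the ilr vector with zeros replaced by $1/2$. The resulting $Z_i$ are computed without the covariate or any knowledge of $G$. By Theorem 1, normal-theory tests applied to them have their exact null distributions.

When the usual normal approximation is accurate and $i$ is large, $Z_i$ is close to the standardised ilr vector. Let $W_2$ denote the quadratic Wasserstein distance and $\gamma$ the standard normal law on $\mathbb R^d$.

**Proposition 2.** *Let $\beta=0$. For any $\mu$ and any positive definite $\Sigma$ with condition number $\chi$, put $\tilde M_i=\Sigma^{-1/2}\{M_{K_i}(X_i)-\mu\}$. Then*

$$
\big(\mathrm E\|Z_i-\tilde M_i\|^2\big)^{1/2}\le\chi^{1/4}\big\{W_2(\operatorname{Law}(\tilde M_i),\gamma)+\eta_{i,d}\big\},
$$

*where $\eta_{i,d}$ depends only on $i$ and $d$, and tends to zero as $i\to\infty$ for fixed $d$.*

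In fixed dimension, this single transformation retains the information $\mathcal I$ for every direction of effect, whether or not the original coordinates are nearly normal.

**Corollary 4.** *Fix $J$, $G$ and $b\ne0$, and let $\beta=b/\sqrt n$. Suppose that the covariates and totals are uniformly bounded and that $\mathcal I\to\lambda^2$, where $\lambda>0$. Then some nested test based on these $Z_i$ has limiting power $\Phi(\lambda-z_\alpha)$.*

### 4.2 Confidence regions

To test a candidate value $b$ of $\beta$, retain each read of class $j$ in sample $i$ independently with probability

$$
q_{ij}=\frac{\exp\{-x_i(Vb)_j\}}{\max_{j'}\exp\{-x_i(Vb)_{j'}\}}.
$$

Put $q_i=\min_jq_{ij}$ and $k_i=\lfloor q_iK_i/2\rfloor$. If some sample retains fewer than $k_i$ reads, accept $b$. Otherwise, keep the first $k_i$ retained reads, omit samples with $k_i=0$, and apply a nested test of size $\alpha$ to the new design.

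**Corollary 5.** *Under (1), for every design, $J$ and $G$, the set of accepted values contains $\beta$ with probability between $1-\alpha$ and $1-\alpha+\sum_i e^{-q_iK_i/8}$, where $q_i$ is evaluated at $b=\beta$.*

## 5 Conclusion

Exact inference in the ilr regression model requires neither unimodal class probabilities nor a common total. Under the stated moment conditions, formula (3) gives the local power that can be guaranteed from the information in single samples. Nested tests attain it in any dimension.

The optimality result has limits. Under confounding it is a worst-case result, and the least favourable models constructed here have very many classes. In a particular model, another valid test may do better, up to the bound (4). Attaining (3) requires scores tuned to the model, although a wrong choice affects only power. We claim no optimality for the confidence regions, and we have not studied finite-sample power by simulation. Finally, all results require totals that carry no information about the latent errors.

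## References

Bell, C. B. and Doksum, K. A. (1965). Some new distribution-free statistics. *Ann. Math. Statist.* 36.

Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* 44.

Brill, B., Amir, A. and Heller, R. (2022). Testing for differential abundance in compositional counts data, with application to microbiome studies. *Ann. Appl. Stat.* 16. arXiv:1904.08937.

Deb, N. and Sen, B. (2023). Multivariate rank-based distribution-free nonparametric testing using measure transportation. *J. Amer. Statist. Assoc.* 118.

Efron, B. and Petrosian, V. (1992). A simple test of independence for truncated data with applications to redshift surveys. *Astrophys. J.* 399.

Egozcue, J. J., Pawlowsky-Glahn, V., Mateu-Figueras, G. and Barceló-Vidal, C. (2003). Isometric logratio transformations for compositional data analysis. *Math. Geol.* 35.

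Hallin, M., del Barrio, E., Cuesta-Albertos, J. and Matrán, C. (2021). Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach. *Ann. Statist.* 49.

Hong, J., Karaoz, U., de Valpine, P. and Fithian, W. (2022). To rarefy or not to rarefy: robustness and efficiency trade-offs of rarefying microbiome data. *Bioinformatics* 38.

Kartiosuo, N., Virta, J., Nevalainen, J., Raitakari, O. and Auranen, K. (2024). On the distribution of isometric log-ratio transformations under extra-multinomial count data. arXiv:2403.09956.

Mantel, N. (1966). Evaluation of survival data and two new rank order statistics arising in its consideration. *Cancer Chemother. Rep.* 50.

McMurdie, P. J. and Holmes, S. (2014). Waste not, want not: why rarefying microbiome data is inadmissible. *PLoS Comput. Biol.* 10.

Schloss, P. D. (2024). Rarefaction is currently the best approach to control for uneven sequencing effort in amplicon sequence analyses. *mSphere* 9.

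Shamir, A. (1979). How to share a secret. *Comm. ACM* 22.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.

Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World.* Springer.

Weiss, S. et al. (2017). Normalization and microbial differential abundance strategies depend upon data characteristics. *Microbiome* 5.

## Appendix

**Notation.** Unless otherwise stated, probabilities refer to the null hypothesis with mixing distribution $G$. Extend the ordered reads of sample $l$, by unobserved draws from $\Pi_l$, to a sequence $\omega_l$ of length $K_1$. The $\omega_l$ are then independent and identically distributed. Let $\mathcal G_i$ be the $\sigma$-field generated by the multiset $\{\omega_1,\dots,\omega_i\}$ and by $(\omega_l,Z_l)$, $l>i$. At step $i$, write $\zeta_l=\xi_{i\sigma(l)}$.

**Proof of Theorem 1:** Given all the sequences, the different steps use independent randomisation. Each step $i'>i$ treats $\omega_1,\dots,\omega_i$ symmetrically. The joint law of $(\omega_1,\dots,\omega_n,Z_{i+1},\dots,Z_n)$ is therefore invariant under permutations of the first $i$ sequences.

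The assignment at step $i$, with uniform tie-breaking, is equivariant under these permutations. Hence the pairs $(\omega_l,\zeta_l)$, $l\le i$, are exchangeable given $\mathcal G_i$. For bounded measurable $f$,

$$
\mathrm E\{f(Z_i)\mid\mathcal G_i\}
=\mathrm E\Big\{\frac1i\sum_{l\le i}f(\zeta_l)\Bigm|\mathcal G_i\Big\}
=\mathrm E\Big\{\frac1i\sum_{l\le i}f(\xi_{il})\Bigm|\mathcal G_i\Big\}
=\int f\,d\gamma.
$$

Thus $Z_i$ has law $\gamma$ and is independent of $\mathcal G_i$, and in particular of $(Z_{i+1},\dots,Z_n)$. ∎

The proof of Theorem 2 uses a likelihood expansion. Suppose that the models are $\kappa$-regular, $\max_i t_i^2I_{K_i}\to0$ and $\sum_it_i^2I_{K_i}=O(1)$. Write

$$
v_i=r_{K_i}^{t_i}(X_i)-1=t_is_{K_i}(X_i)+\rho_i.
$$

The $\rho_i$ are independent and centred. Regularity gives $\sum\mathrm E\rho_i^2\to0$ and $\sum t_i^4\mathrm Es_{K_i}^4\to0$. Consequently $\sum\rho_i$, $\max|v_i|$ and $\sum v_i^2-\sum t_i^2I_{K_i}$ all tend to zero in probability. Expanding the logarithm,

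$$
\ln\prod_i r_{K_i}^{t_i}(X_i)=\sum_it_is_{K_i}(X_i)-\frac12\sum_it_i^2I_{K_i}+o_P(1). \tag{8}
$$

Including the random orderings and auxiliary variables does not change this likelihood ratio.

We also use Le Cam's third lemma (van der Vaart, 1998, Example 6.7). Suppose that a statistic and a log likelihood ratio are jointly asymptotically normal, the latter with mean equal to minus half its variance. Under the alternative, the statistic then has the same limiting law shifted by their limiting covariance. Throughout, we pass to subsequences along which bounded variances and covariances converge.

**Lemma 1.** *Assume $\kappa$-regularity, (5), (6) and $\sum u_i^2e_{K_i}\to\lambda^2$, where $\lambda>0$. For any choice of the $M_k$, suppose that $\int a_k\,d\gamma=0$ and*

$$
\sum_i u_i^2\,\mathrm E\{a_{K_i}(Z_i)-\psi_{K_i}(X_i)\}^2\to0. \tag{9}
$$

*Then the nested test has limiting power $\Phi(\lambda-z_\alpha)$.*

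**Proof of Lemma 1:** Put $h_i=|u_i|\sqrt{e_{K_i}}$. By the Cauchy–Schwarz inequality, $e_k\le I_k$, so $\max h_i^2\le4\delta\to0$. Also, $\sum h_i^2$ is bounded. Splitting the sums at a large fixed index gives

$$
\sum_i h_i/i\to0,\qquad \sum_ih_i^2\eta_i\to0\quad\text{for every fixed sequence }\eta_i\to0. \tag{10}
$$

Define

$$
\bar\psi_i=\frac1i\sum_{l\le i}\psi_{K_i}\big(X_l^{(K_i)}\big),\qquad
D_i=a_{K_i}(Z_i)-\psi_{K_i}(X_i)+\bar\psi_i.
$$

The proof of Theorem 1 shows that $\mathrm E(D_i\mid\mathcal G_i)=0$. For $i'>i$, $D_{i'}$ is $\mathcal G_i$-measurable, so the $D_i$ are orthogonal. Since $\mathrm E\bar\psi_i^2=e_{K_i}/i$, (9) and (10) give $\mathrm E(\sum u_iD_i)^2\to0$. Thus $T-\sum_lY_l\to0$ in $L^2$, where

$$
Y_l=u_l\psi_{K_l}(X_l)-\sum_{i\ge l}\frac{u_i}{i}\,\psi_{K_i}\big(X_l^{(K_i)}\big).
$$

The $Y_l$ are independent and centred, and

$$
\|Y_l\|_4\le\kappa^{1/4}\Big(h_l+\sum_{i\ge l}h_i/i\Big).
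$$

These bounds tend to zero uniformly in $l$ by (10). Their squares have bounded sum, by Hardy's inequality $\sum_l(\sum_{i\ge l}h_i/i)^2\le4\sum_ih_i^2$. Hence $\sum\mathrm EY_l^4\to0$.

By Theorem 1 and (9), $\operatorname{Var}T\to\lambda^2$, so $\operatorname{Var}\sum Y_l\to\lambda^2$. Let $S=\sum x_ls_{K_l}(X_l)$. For $l\le i$, the conditional expectation identity following (2) gives $\mathrm E\{\psi_{K_i}(X_l^{(K_i)})s_{K_l}(X_l)\}=e_{K_i}$. Therefore

$$
\operatorname{Cov}\Big(\sum_lY_l,S\Big)=\sum_iu_i(x_i-\bar x_i)e_{K_i}=\sum_i\sqrt{1-1/i}\;h_i^2\to\lambda^2.
$$

Lyapunov's theorem gives joint asymptotic normality of $(T,S)$. In particular, the critical value of $T$ tends to $\lambda z_\alpha$. By (8) and Le Cam's third lemma, $T$ converges to $\mathcal N(\lambda^2,\lambda^2)$ under the alternative. ∎

**Proof of Theorem 2:** (a) The variable $a_k(\xi)$ has law $F_k$ when $\xi\sim\gamma$, so it is centred. It remains to check (9).

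Fix $i$ and put $k=K_i$. The case $e_k=0$ is trivial, so rescale to $e_k=1$. In one dimension, optimal assignment matches order statistics, and $a_k$ is nondecreasing. By exchangeability,

$$
\mathrm E\{a_k(Z_i)-\psi_k(X_i)\}^2=\frac1i\,\mathrm E\sum_{l\le i}(R_{(l)}-R'_{(l)})^2, \tag{11}
$$

where $R$ and $R'$ are independent samples of size $i$ from $F_k$.

The increasing function $g(v)=v|v|$ satisfies $(v-w)^2\le2|g(v)-g(w)|$. Let $H$ be the distribution function of $g(R_1)$, and let $\hat H,\hat H'$ be its empirical versions from the two samples. Then (11) is at most $2\int\mathrm E|\hat H(t)-\hat H'(t)|\,dt$.

The integrand is at most $i^{-1/2}$. It is also at most $2H(t)\{1-H(t)\}\le2\kappa/t^2$. Splitting the integral at $|t|=i^{1/4}$ and undoing the scaling, we bound (11) by $(4+8\kappa)i^{-1/4}e_k$. Now (10) gives (9).

(b) Let $c$ minimise (4). It is a weighted mean of the $x_i$, so $|c|\le\max|x_i|$ and $c^2\sum I_{K_i}\le\sum x_i^2I_{K_i}$. Hence (8) applies with both $t_i=x_i$ and $t_i=c$.

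The law $\bigotimes_iP_{K_i}^c$ belongs to the null hypothesis. By (8) and Le Cam's third lemma, the log likelihood ratio of $\bigotimes_iP_{K_i}^{x_i}$ to this law is asymptotically normal under both laws. Its variance is $\lim\mathcal I^+$, and its mean is $-\frac12\lim\mathcal I^+$ under the null law and $\frac12\lim\mathcal I^+$ under the alternative. The Neyman–Pearson lemma gives the bound. ∎

**Lemma 2.** *Suppose that $P_k^t$ is the image, under a Markov kernel independent of $t$, of a Gaussian shift family with Fisher information $\bar I$. If $I_k\ge c\bar I$ with $c>0$, then the regularity conditions hold at $k$ with $\kappa$ depending only on $c$. For $c=1/2$, one may take $\kappa=12$.*

In particular, regularity holds uniformly in dimension when $\operatorname{ilr}(\Pi^0)$ has a nonsingular normal law and each total captures a fixed fraction of the latent information.

**Proof of Lemma 2:** Let $S\sim\mathcal N(0,\bar I)$ be the Gaussian score. Then $s_k=\mathrm E(S\mid X)$ and $r_k^t=\mathrm E(e^{tS-t^2\bar I/2}\mid X)$. With $v=t^2\bar I$, Jensen's inequality gives

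$$
\mathrm Es_k^4\le3\bar I^2,\qquad \mathrm E(r_k^t-1-ts_k)^2\le e^v-1-v.
$$

If $t^2I_k\le1$, then $v\le1/c$, and the last expression is at most $C(c)v^2$. For $c=1/2$, we may take $C(c)=2$. Substituting $\bar I\le I_k/c$ completes the proof. ∎

**Proof of Theorem 3:** Put $L=K_1$, $\bar I_0=0$ and $\Delta_k=\bar I_k-\bar I_{k-1}$. We encode a vector $w\in\mathbb R^L$ in a random composition, so that $k$ reads nearly determine $w_1,\dots,w_k$ and reveal nothing else about $w$.

*The encoding.* Set

$$
\tau=w_1/\Delta_1,\qquad U_r=w_r-\Delta_r\tau\quad(2\le r\le L).
$$

Take an integer $N\ge2$ and a prime $q>2N^2+1$. Independently for each $r$, draw a polynomial $p_r$ over $\mathbb F_q$ uniformly among those of degree at most $r-1$ with $p_r(0)=\lfloor NU_r\rfloor\bmod q$.

The classes are the triples $(j,z,y)$ with $j\in\{-N^2,\dots,N^2\}$, $z\in\mathbb F_q\setminus\{0\}$ and $y\in\mathbb F_q^{L-1}$. Given the polynomials, let the composition $\Pi(w)$ be the law of the following read:

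1. Draw $j$ with probability proportional to $\exp\{-(j-N\tau)^2/2\}$.
2. Independently, draw $z$ uniformly.
3. With probability $1-1/N$, put $y=(p_2(z),\dots,p_L(z))$. Otherwise, draw $y$ uniformly.

Every class has positive probability.

*The regression model.* Let $W$ have independent coordinates $W_k\sim\mathcal N(0,\Delta_k)$, and let $G$ be the law of $\Pi(W)$. Put $\theta_{(j,z,y)}=Nj$. These entries sum to zero, so $\theta=V\beta$ for $\beta=V^T\theta$.

Adding $t\beta$ to the ilr coordinates multiplies the class probabilities by $e^{tNj}$ and renormalises them. This replaces $\tau$ by $\tau+t$ and leaves the polynomials unchanged. Replacing $w$ by $w+t\Delta$ has exactly the same effect. Thus, under (1), $\Pi_i$ has the law of $\Pi(W+x_i\Delta)$.

*What $k$ reads reveal.* Condition on the values of $z$ in $k$ reads. For $r>k$, there are at most $r-1$ distinct values, all nonzero. By polynomial interpolation, the values of $p_r$ at these points are independent and uniform, whatever $p_r(0)$ is. The law of the $k$ reads therefore depends on $w$ only through $(\tau,U_2,\dots,U_k)$. Equivalently, the counts are obtained from $(w_1,\dots,w_k)$ by a fixed Markov kernel.

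*The bound on power.* Let $G^*$ be the law of $\Pi(W+\mu)$, where $\mu_k=\bar x_{n_k}\Delta_k$. A valid test has rejection probability at most $\alpha$ when all samples have mixing distribution $G^*$.

Compose the test with the kernels just described. This gives a level $\alpha$ test, with the same power, based on independent normal variables indexed by the pairs $(i,k)$ with $k\le K_i$. Their variances are $\Delta_k$. Their means are $\bar x_{n_k}\Delta_k$ under the null law and $x_i\Delta_k$ under the alternative. Omitting the coordinates with $\Delta_k=0$, the squared Mahalanobis distance between the two laws is

$$
\sum_{k=1}^L\Delta_k\sum_{i\le n_k}(x_i-\bar x_{n_k})^2=\bar{\mathcal I}.
$$

By the Neyman–Pearson lemma, the power is at most $\Phi(\sqrt{\bar{\mathcal I}}-z_\alpha)$, for every $N$.

*The information sequence.* Put $S_k=W_1+\dots+W_k=\bar I_k\tau+U_2+\dots+U_k$. This is the score of the Gaussian shift in the first $k$ coordinates. Thus $s_k=\mathrm E(S_k\mid X)$ and

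$$
\bar I_k-I_k=\mathrm E(S_k-s_k)^2\ge0.
$$

With probability at least $1-k/N-k^2/(q-1)$, all $k$ reads report polynomial values at distinct points. They then determine $p_2,\dots,p_k$, and hence each $U_r$ with $r\le k$ to within $1/N$, provided that $|U_r|<N$. Moreover, $j/N-\tau\to0$ in probability for each read. There is therefore a function $\hat S_k$ of the counts with $\hat S_k-S_k\to0$ in probability as $N\to\infty$.

Let $[\cdot]_C$ denote truncation to $[-C,C]$. Conditional expectation minimises mean squared error, so

$$
\limsup_{N\to\infty}(\bar I_k-I_k)\le\lim_{N\to\infty}\mathrm E(S_k-[\hat S_k]_C)^2=\mathrm E(S_k-[S_k]_C)^2.
$$

The right side tends to zero as $C\to\infty$. Thus (7) holds for all $k\le L$ when $N$ is large. Lemma 2 gives $12$-regularity. ∎

**Proof of Corollary 1:** Every sequence of models chosen from $\mathcal M_n$ satisfies (5) and has $\mathcal I\to\lambda^2$. Theorem 2(a) applies to each such sequence, which gives uniform attainment. Theorem 3 supplies members of $\mathcal M_n$ with the matching upper bound. ∎

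**Proof of Corollary 2:** (a) Take $c=\bar x_n$ in (4). Under sampling without replacement, $n_k\mathrm E(\bar x_{n_k}-\bar x_n)^2\le\max_i x_i^2$. Summing over $k$ with weights $I_k-I_{k-1}$ gives the claim.

(b) Let $n_{0k}\ge n_{1k}$ be the group sizes among the first $n_k$ samples. Then $Q_{n_k}=n_{0k}n_{1k}/n_k\ge n_{1k}/2$. Taking $c=0$ gives $\mathcal I^+\le\sum_k(I_k-I_{k-1})n_{1k}\le2\mathcal I$. ∎

**Proof of Corollary 3:** Apply Theorem 3 with $\bar I_k=\lambda^2/(n_k\ln n)$ and $\varepsilon=1/n$. Since $n_{K_i}=i$, condition (5) holds. Since $u_i^2\to1$, we have $\mathcal I\to\lambda^2$, and Theorem 2(a) gives the power of the nested test.

It suffices to consider common totals $m$ that occur in the design, because increasing $m$ to the next such total removes no samples. In the reduced design,

$$
\mathcal I^+=I_mQ_{n_m}\le\bar I_mn_m=\lambda^2/\ln n\to0.
$$

Theorem 2(b) completes the proof. ∎

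**Proof of Proposition 1:** Substituting the posterior mean $(A\bar\pi+y)/(A+k)$ into (2) gives $s_k$. Put $C=\operatorname{diag}(\bar\pi)-\bar\pi\bar\pi^T$. The counts have covariance $k(A+k)C/(A+1)$, so

$$
I_k=\frac{A^2k}{(A+k)(A+1)}\,\beta^TV^TCV\beta.
$$

The identities $CVV^T=C$ and $C\operatorname{diag}(\bar\pi)^{-1}V=V$ show that $V^TCV$ is the inverse of $V^T\operatorname{diag}(\bar\pi)^{-1}V$. This gives the stated formula.

The shifted mixing distribution has density

$$
e^{-tA\bar\pi^T\theta}\Big(\sum_j\pi_je^{-t\theta_j}\Big)^{-A}
$$

with respect to $G$. Its first two derivatives in $t\theta$ are bounded uniformly in $\pi$ when $t\theta$ is bounded. Taking conditional expectations, $|s_k|\le C_1\|\theta\|$ and $|r_k^t-1-ts_k|\le C_1t^2\|\theta\|^2$ on such a range, uniformly in $k$. Finally, $I_k\ge I_1\ge c_1\|\theta\|^2$, so $t^2I_k\le1$ keeps $t\theta$ bounded. The constants $C_1,c_1>0$ depend only on $A$ and $\bar\pi$, and regularity follows. ∎

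**Proof of Proposition 2:** Let $m_1,\dots,m_i$ be the standardised ilr vectors at total $K_i$. The assignment minimises $\sum_l(m_l-\zeta_l)^T\Sigma^{1/2}(m_l-\zeta_l)$. Comparing this cost with the Euclidean cost and using exchangeability gives

$$
\mathrm E\|Z_i-\tilde M_i\|^2\le\chi^{1/2}\,\mathrm EW_2^2(\hat\nu,\hat\gamma),
$$

where $\hat\nu$ and $\hat\gamma$ are the empirical laws of the $m_l$ and the $\xi_{il}$.

Couple each $m_l$ optimally with a further standard normal vector, and let $\hat\gamma'$ be the empirical law of these vectors. The triangle inequality gives the claim with $\eta_{i,d}^2=\mathrm EW_2^2(\hat\gamma',\hat\gamma)$. This tends to zero because empirical laws with finite second moments converge in mean square in $W_2$. ∎

**Proof of Corollary 4:** There are finitely many count vectors, with positive probabilities that are smooth in $t\theta$. Also $I_1>0$, since the derivative of $\mathrm E\theta^T\Pi$ at $t=0$ is the expected variance of $\theta_j$ under $j\sim\Pi^0$. Each $I_k$ is thus a positive constant divided by $n$. Regularity and (5) follow.

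The map $M_k$ is injective on vectors of total $k$. Indeed, equal ilr vectors imply $\max(y',1/2)=c\max(y,1/2)$ for some $c>0$. If $c>1$, then $y'_j>y_j$ for all $j$, which is impossible. By symmetry $c=1$, and so $y=y'$.

Let $\nu_k$ be the law of $M_k(X)$. By the theorem of Brenier (1991), the optimal quadratic coupling of $\gamma$ and $\nu_k$ is unique and is induced by the gradient $B_k$ of a convex function. This gradient is continuous $\gamma$-almost everywhere.

For $K_i=k$, the pair $(Z_i,M_k(X_i))$ is a coupling of $\gamma$ and $\nu_k$ whose law depends only on $(i,k)$. By exchangeability, its cost is the expected squared $W_2$ distance between the two empirical laws, which tends to $W_2^2(\gamma,\nu_k)$ as $i\to\infty$. These couplings therefore converge weakly to the optimal one. Since $\nu_k$ has finite support,

$$
\mathrm P\{B_k(Z_i)\ne M_k(X_i)\}\to0.
$$

Take $a_k=s_k\circ M_k^{-1}\circ B_k$, which is centred under $\gamma$. The ratios $s_k^2/I_k$ are uniformly bounded and only finitely many totals occur, so (10) gives (9) with $\psi_k=s_k$. Lemma 1 completes the proof. ∎

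**Proof of Corollary 5:** Take $b=\beta$ and extend each read sequence indefinitely. Since $\Pi_{ij}q_{ij}$ is proportional to $\Pi^0_{ij}$, the retained reads are conditionally independent draws from $\Pi_i^0$. By Theorem 1, the test based on the first $k_i$ retained reads of the extended sequences rejects with probability exactly $\alpha$.

The actual procedure agrees with this test when enough reads are retained, and accepts otherwise. Each read is retained with probability at least $q_i$. By the Chernoff bound, sample $i$ retains fewer than $k_i$ of its $K_i$ reads with probability at most $e^{-q_iK_i/8}$. A union bound gives the result. ∎
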